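\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Decoding a Hidden Hypergraph from an Arbitrary Cover-Free Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The answers to the queries of any $(n,(s,r))$-cover-free family determine a hidden
hypergraph with $s$ edges and rank $r\le s$, and exhaustive search finds it in about $n^r$
steps. Faster decoders are known for specially built families. We ask whether every
cover-free family has one. Under the randomized strong exponential time hypothesis, we show
that time $n^{r-\epsilon}$ is impossible in general, even for families of size $O(\log n)$
and after $n^{s-\epsilon}$ steps of preprocessing. On the other hand, almost every family
is easy: a random family, whose size is within an absolute constant of the standard
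existence bound, is decoded by a greedy algorithm in time almost linear in $n$, for all
hypergraphs simultaneously.
\end{abstract}

\section{Introduction}
Consider a hidden hypergraph on $n$ vertices with at most $s$ edges, each of size at most
$r$, none containing another. An {\it edge-detecting query} names a set of vertices and
reveals whether some edge lies inside it. A non-adaptive learner chooses all its queries in
advance and must then {\it decode} the answers, that is, compute the hypergraph from them.

The problem goes back to Torney~\cite{T99}. In his setting the vertices are molecules and
the edges are the complexes that cause some biological effect; see~\cite{DH06} for other
applications. As in~\cite{ABM}, we assume $r\le s$ and regard the hypergraph as a monotone
DNF with at most $s$ terms of size at most $r$ (an $s$-term $r$-MDNF). The queries then
become membership queries.

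The standard query set is an $(n,(s,r))$-cover-free family (CFF). In such a family, any $r$
variables are set to $1$ and any $s$ others to $0$ by some assignment. Gao et
al.~\cite{GHTW06} showed that every CFF identifies the target, by a decoder that examines
all the monomials of size at most $r$. Conversely, every set of queries that identifies all
targets is an $(n,(s-1,r))$-CFF~\cite{DH06}. The standard probabilistic argument gives a
CFF of size $O(M)$, where
\begin{equation}\label{M}
M=(s+r)\,\frac{(s+r)^{s+r}}{s^sr^r}\,\ln n .
\end{equation}
For fixed $r$ this is $O(s^{r+1}\log n)$, and for large $n$ it is optimal up to a factor
$O(\log s)$~\cite{SWZ00}.

Abasi, Bshouty and Mazzawi~\cite{ABM} pointed out that a fast construction of a CFF does
not give a fast learning algorithm, because of the $n^r$ decoding time. Building
on~\cite{MP04}, they obtained polynomial time by changing the queries: they take a product
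of two CFFs and compose it with a perfect hash family. This costs a factor polynomial in
$s$ and $r$ in the number of queries. The later error-tolerant schemes of Abasi~\cite{A18}
and of Bui et al.~\cite{BKCE19} also use special families and extra queries. For $r=1$,
which is group testing, Indyk, Ngo and Rudra~\cite{INR10} built special families with
sublinear decoding time.

This leaves a basic question. {\it Is the special structure needed, or does the cover-free
property alone allow fast decoding?} The property is a strong promise. It determines the
target from the negative answers alone, and it also supplies, for every term, many positive
queries that satisfy only that term. A fast general decoder would turn every construction
of CFFs into an efficient learning algorithm at no cost in queries. To our knowledge the
question has not been studied. The closest hardness results we know concern
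{\it recognizing} that a set of queries identifies all targets~\cite{DK87}, whereas here
this is promised.

We first show that exhaustive search is essentially optimal in the worst case. Assume the
randomized strong exponential time hypothesis (SETH) and fix $s\ge\max(r,2)$. Then CFFs of
size $O(\log n)$ cannot be decoded in time $O(n^{r-\epsilon})$, even after
$O(n^{s-\epsilon})$ steps have been spent on the family. For example, finding a graph with
two edges from an arbitrary $(n,(2,2))$-CFF needs essentially quadratic time. For $r=1$
both exponents are tight: to decode an arbitrary $s$-disjunct matrix, one must spend
essentially the time to scan the $n$ columns or the time to tabulate the $n^s$ outcomes.
The weaker randomized exponential time hypothesis (ETH) already excludes a polynomial time
decoder.

Finding a term is a hitting set problem on the negative queries, and such problems are hard
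by the split-and-list method~\cite{W05,PW10}. The difficulty is that a reduction must also
produce the positive queries that isolate each term, without knowing the terms. If only one
term is hidden, the intersection of these queries reveals it. We therefore hide $r$ terms,
whose variables carry shares of one satisfying assignment, in the manner of Shamir's secret
sharing~\cite{S79}. Each term determines the assignment, and so does each choice of one
variable from every term. The first property lets us certify negative queries and the
second lets us certify positive ones. To bring the size from $O(\log^2n)$ down to
$O(\log n)$ we use a protocol from the distributed PCP
framework~\cite{ARW17,R18,KLM19}.

We then show that hard families are rare. With high probability, $O(M)$ independent random
queries can be decoded for {\it all} targets in time $O(s^2Mn)$. Thus polynomial time
decoding costs only an absolute constant factor over the existence bound~(\ref{M}). The
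price, compared with~\cite{ABM}, is that the family is not explicit. Finding relevant
variables by their correlation with the target is a familiar idea in learning from random
examples~\cite{S04,AR07}. What is new here is an analysis that is exact, holds for all
targets at once, and loses no factor depending on $s$ or $r$.

The table compares the results for fixed $r\ge2$ and large $s$.

\begin{center}
\begin{tabular}{c|c||c|c|}
Reference & Family & Number of Queries & Decoding Time\\
\hline\hline
\cite{GHTW06} & any CFF $A$ & $|A|$ & $O(n^r|A|)$\\ \hline
\cite{ABM} & explicit product & $s^{r+3+o(1)}\log n$ & $poly(s)\cdot n\log n$\\ \hline
Theorem~\ref{Easy} & random & $O(s^{r+1}\log n)$ & $O(s^{r+3}n\log n)$\\ \hline\hline
Theorem~\ref{Hard} & worst case & $O(s^{r+1}\log n)$ & not $O(n^{r-\epsilon})$ (SETH)\\ \hline
\end{tabular}
\end{center}

Section 2 contains the definitions and the known results that we use. Section 3 constructs
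the hard families and proves the lower bounds. Section 4 gives the decoder for random
families.

\section{Definitions}

\subsection{Monotone Functions and Cover-Free Families}
We write $[j]=\{1,\ldots,j\}$ and identify a monomial with its set of variables. Every
monotone DNF is taken to be {\it reduced}: no term contains another. This representation is
unique, and a variable is {\it relevant} if and only if it occurs in a term. Throughout,
$1\le r\le s$, $n\ge s+r$, and
$$p=\frac{r}{s+r}\le\frac12,\qquad q=1-p,\qquad U=p^{-r}q^{-s}.$$
Thus $M=(s+r)U\ln n$. In a {\it $p$-random} assignment the entries are independent and each
is $1$ with probability $p$.

A {\it pattern} is a pair $(R,Z)$ of disjoint sets of variables. An assignment {\it covers}
it if it is $1$ on $R$ and $0$ on $Z$. A list $A$ of assignments in $\{0,1\}^n$ is an
{\it $(n,(s,r))$-CFF} if every pattern with $|R|=r$ and $|Z|=s$ is covered by a member of
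$A$. All patterns with $|R|\le r$ and $|Z|\le s$ are then covered too. We denote by
$A_{R,Z}$ the list of members of $A$ that cover $(R,Z)$.

\subsection{Decoders}
A {\it decoder} for a class of $(n,(s,r))$-CFFs is a randomized algorithm on a random
access machine with two phases. The {\it preprocessing} phase receives a family $A$ from
the class. The {\it decoding} phase has access to $A$ and to the memory left by the first
phase. It receives $(f(a))_{a\in A}$ for an $s$-term $r$-MDNF $f$. For every such $A$ and
$f$, it must output $f$ with probability at least $2/3$ over the coins of both phases.
Nothing is required on other inputs.

\subsection{Satisfiability and Set Disjointness}
Randomized SETH says that for every $\delta<1$ there is $k$ such that $k$-SAT on $\nu$
variables has no bounded-error algorithm with running time $O(2^{\delta\nu})$. Randomized
ETH says that this holds for $k=3$ and some $\delta>0$. Let $\sigma_k$ be the infimum of
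the $\delta$ for which such an algorithm exists under the promise that the $k$-CNF has at
most one satisfying assignment.

\begin{lemma}[\cite{CIKP08}]\label{Unique}
Randomized SETH implies $\lim_{k\to\infty}\sigma_k=1$. Randomized ETH implies $\sigma_3>0$.
\end{lemma}

\begin{lemma}[\cite{IPZ01}]\label{Sparse}
For every $k$ and $\eta>0$ there is $c_1$ such that any $k$-CNF on $\nu$ variables can be
written, in time $2^{\eta\nu}poly(\nu)$, as a disjunction of at most $2^{\eta\nu}$
$k$-CNFs on the same variables, each with at most $c_1\nu$ clauses.
\end{lemma}

In a {\it disjointness protocol}, $u$ players hold sets $X_1,\ldots,X_u\subseteq[D]$ and a
referee holds an advice string. All of them see a random string $\omega$. Each player sends
one message, which depends only on $\omega$ and on the player's own set. The referee
accepts or rejects according to the advice, $\omega$ and the messages. The next result is
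due to Karthik, Laekhanukit and Manurangsi~\cite[Section 6]{KLM19}, who extended the
two-player protocol of Rubinstein~\cite{R18}.

\begin{lemma}\label{Protocol}
For all integers $u\ge2$ and $K\ge1$ there is $b$ such that, for all large $D$, there is a
protocol computable in time $poly(D)$, with at most $D/K$ bits of advice and $b$-bit
messages, with the following properties. If $\bigcap_iX_i=\emptyset$, then some advice
makes the referee accept for every $\omega$. If $\bigcap_iX_i\ne\emptyset$, then for every
advice the referee rejects with probability at least $1/2$.
\end{lemma}

\subsection{Probabilistic Inequalities}
Let $g$ be a non-constant monotone function and let $x$ be $p$-random. Put
$\mu=\Pr[g(x)=1]$. Let $J_i$ be the probability that flipping $x_i$ changes $g(x)$, and let
$J=\sum_iJ_i$. By monotonicity, $\Cov(g,x_i)=pqJ_i$.

\begin{lemma}\label{Iso}
$pqJ\ge\mu(1-\mu)$, \ $pJ\ge\mu\log_p\mu$, \ and \ $qJ\ge(1-\mu)\log_q(1-\mu)$.
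\end{lemma}
The first inequality is the Poincar\'e inequality. The second is the biased edge
isoperimetric inequality, which holds for monotone functions at every bias in
$(0,1)$~\cite[Theorem 1.6]{EKL}. The third is the second applied to
$1-g(1-x_1,\ldots,1-x_n)$ with bias $q$.

We use Bernstein's inequality in the following form. If $X_1,\ldots,X_m$ are independent
copies of $X$, where $|X|\le1$ and $\E X^2\le v$, then
\begin{equation}\label{Bern}
\Pr\Big[\Big|\sum_jX_j-m\E X\Big|\ge m\delta\Big]\le
2\exp\Big(-\frac{m\delta^2}{2v+2\delta}\Big).
\end{equation}

\section{The Lower Bound}
In this section we reduce satisfiability to decoding. Fix integers $r\le u\le s$ with
$u\ge2$. The parameter $u$ will be the exponent of the preprocessing time. The main idea is
already present in the case $r=u=s$.

Let $\phi$ be a $k$-CNF with $\nu=u\ell$ variables and at most $c_1\nu$ clauses, where
$\ell$ is large. Let $\F$ be the field with $2^\ell$ elements, identified with $\F_2^\ell$
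by a basis. We read an assignment $\alpha\in\F_2^{\nu}$ as the list of coefficients of a
polynomial $P_\alpha$ over $\F$ of degree less than $u$.

Choose disjoint sets $\Pi_1,\ldots,\Pi_u\subset\F$, where $|\Pi_i|=r$ for $i\le r$ and
$\Pi_i=\{\xi_i\}$ for $i>r$. Let $\Pi$ be their union. For $I\subseteq\Pi$ with $|I|=u$,
put $\alpha[I]=(P_\alpha(\xi))_{\xi\in I}$. By interpolation, $\alpha\mapsto\alpha[I]$ is
an $\F_2$-linear bijection from $\F_2^\nu$ to $\F^I$. We use two kinds of sets $I$. A
{\it transversal} has one point in each $\Pi_i$; there are $r^r$ transversals. The other
kind is
$$I_i=\Pi_i\cup\{\xi_{r+1},\ldots,\xi_u\},\qquad i\in[r].$$

A {\it box} for $I$ is a product $S=\prod_{\xi\in I}S_\xi$ with $S_\xi\subseteq\F$. We
first show how to sample boxes that never contain the solution, but contain any other given
point with constant probability.

\begin{lemma}\label{Box}
For every $\eta>0$ there are $\gamma=\gamma(r,u,k,c_1,\eta)>0$ and a randomized procedure
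as follows. Given $\phi$, a string $\tau$ of $\lfloor\eta\nu\rfloor$ bits and a set
$I\subseteq\Pi$ of size $u$, it outputs a box $S$ for $I$ in time $2^\ell poly(\nu)$. If
$\alpha$ is the only satisfying assignment of $\phi$, then there is $\tau$ such that for
every $I$
\begin{enumerate}
\item $\alpha[I]\notin S$ always, and
\item $\Pr[v\in S]\ge\gamma$ for every $v\in\F^I\setminus\{\alpha[I]\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $I$. For $v\in\F^I$ let $\alpha_v$ be the assignment with $\alpha_v[I]=v$. The map
$v\mapsto\alpha_v$ is $\F_2$-linear. So the restriction of $\alpha_v$ to the variables of a
clause $C$ equals $\sum_{\xi\in I}\lambda_{C,\xi}(v_\xi)$, for linear maps
$\lambda_{C,\xi}:\F\to\F_2^{|C|}$ that can be computed in polynomial time.

Let $\Omega$ be the set of pairs $(C,(e_\xi)_{\xi\in I})$ such that $C$ is a clause of
$\phi$, $e_\xi\in\F_2^{|C|}$, and $\sum_\xi e_\xi$ falsifies $C$. We regard $\Omega$ as a
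subset of $[D]$, where $D=\lceil 2^{ku}c_1\nu\rceil$. Give player $\xi$ the set
$$X_\xi(v_\xi)=\{(C,e)\in\Omega\ |\ e_\xi=\lambda_{C,\xi}(v_\xi)\}.$$
These $u$ sets have empty intersection if and only if $\alpha_v$ satisfies $\phi$.

Apply Lemma~\ref{Protocol} with a constant $K$ so large that $\tau$ has room for a separate
advice string $\tau_I$ for each of the ${|\Pi|\choose u}$ sets $I$. The procedure draws
$\omega$ and independent uniform messages $\beta_\xi\in\{0,1\}^b$, $\xi\in I$. If the
referee accepts $(\tau_I,\omega,\beta)$, it sets every $S_\xi=\emptyset$. Otherwise it sets
$$S_\xi=\{z\in\F\ |\ \mbox{player $\xi$, on $X_\xi(z)$ and $\omega$, sends }\beta_\xi\}.$$

Let $\tau_I$ be an advice that is always accepted when $v=\alpha[I]$. A point $v$ lies in
$S$ exactly when its messages are $\beta$ and the referee rejects them. This never happens
for $v=\alpha[I]$. For any other $v$, the assignment $\alpha_v$ falsifies $\phi$, so it
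happens with probability at least $\gamma=2^{-ub-1}$.\qed
\end{proof}

We call such a string $\tau$ {\it correct}.

We now define the learning instance. For every $\xi\in\Pi$ there is a {\it block} of
variables $B_\xi=\{x_{\xi,z}\ |\ z\in\F\}$. There are also $s-u$ {\it guard} variables
$d_1,\ldots,d_{s-u}$. Thus $n=|\Pi|2^\ell+s-u=\Theta(2^{\nu/u})$. The target is the
$s$-term $r$-MDNF
$$f_\alpha=T_1\vee\cdots\vee T_u\vee d_1\vee\cdots\vee d_{s-u},\qquad
T_i=\bigwedge_{\xi\in\Pi_i}x_{\xi,P_\alpha(\xi)} .$$
The reduction will guess the one-variable terms $T_{r+1},\ldots,T_u$. For
$y=(y_{r+1},\ldots,y_u)\in\F^{u-r}$ let $h_y=\bigvee_{i>r}x_{\xi_i,y_i}$, which is $0$ if
$u=r$. The right guess is $y^*=(P_\alpha(\xi_i))_{i>r}$.

Figure~\ref{Queries} defines five types of random queries. They can be sampled from $\phi$
and $\tau$, without knowing $\alpha$. A {\it free} variable receives an independent uniform
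bit. All choices are uniform, and each box is drawn afresh by Lemma~\ref{Box}.

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Type 0.} Draw a $p$-random assignment. Discard it unless some guard is $1$.

\smallskip
In the remaining types all the guards are $0$.

\smallskip
{\bf Type 1.} Choose $i\in[u]$. Set the blocks $B_\xi$, $\xi\in\Pi_i$, to $1$. The other
blocks are free.

\smallskip
{\bf Type 2.} Choose a transversal $I$ and draw a box $S$ for $I$. The variables
$x_{\xi,z}$ with $\xi\in I$ and $z\in S_\xi$ are free. All other block variables are $1$.

\smallskip
{\bf Type 3.} For each $i\in[r]$ choose one $\xi\in\Pi_i$ and set $B_\xi$ to $0$. The other
blocks are free.

\smallskip
{\bf Type 4.} Choose $i\in[r]$ and draw a box $S$ for $I_i$. The variables $x_{\xi,z}$ with
$\xi\in I_i$ and $z\in S_\xi$ are free. The variables $x_{\xi_j,z}$ with $j>r$ and
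$z\notin S_{\xi_j}$ are $1$. All other block variables are $0$.
\end{minipage}}
\end{center}
\caption{The queries of the hard family.}
\label{Queries}
\end{figure}

The answers to these queries depend on $\alpha$ only through $y^*$.

\begin{lemma}\label{Answers}
Let $\alpha$ be the only satisfying assignment of $\phi$ and let $\tau$ be correct. Then
$f_\alpha(a)=1$ for every query $a$ of type 0, 1 or 2, and $f_\alpha(a)=h_{y^*}(a)$ for
every query of type 3 or 4.
\end{lemma}
\begin{proof}
A query of type 0 satisfies a guard, and a query of type 1 satisfies $T_i$.

In type 2 we have $\alpha[I]\notin S$, so $P_\alpha(\xi)\notin S_\xi$ for some $\xi\in I$,
say $\xi\in\Pi_i$. The variable of $T_i$ in $B_\xi$ is then $1$. The other points of
$\Pi_i$ are not in $I$, so their blocks are entirely $1$. Hence $T_i(a)=1$.

In type 3 the guards and $T_1,\ldots,T_r$ are $0$, and the remaining terms form $h_{y^*}$.

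In type 4 the guards and the terms $T_j$, $j\in[r]\setminus\{i\}$, are $0$. So
$f_\alpha(a)=T_i(a)\vee h_{y^*}(a)$. Suppose $T_i(a)=1$. Then $P_\alpha(\xi)\in S_\xi$ for
all $\xi\in\Pi_i$. Since $\alpha[I_i]\notin S$, there is $j>r$ with
$P_\alpha(\xi_j)\notin S_{\xi_j}$, and therefore $h_{y^*}(a)=1$.\qed
\end{proof}

Put $\delta_0=\gamma2^{-u-r}/(4ur^r)$. The family $A(\phi,\tau)$ consists of the queries
kept from $\lceil12(u/r)M\rceil$ draws of type 0, together with
$\lceil(u+r+2)\delta_0^{-1}\ln n\rceil$ {\it core} queries. Each core query has a uniformly
random type in $\{1,2,3,4\}$, and all the draws are independent. Thus
\begin{equation}\label{Size}
|A(\phi,\tau)|\le 12\,\frac ur\,M+c\ln n,
\end{equation}
where $c$ depends on $r,u,k,c_1,\eta$ but not on $s$.

\begin{lemma}\label{IsCFF}
Let $\alpha$ be the only satisfying assignment of $\phi$ and let $\tau$ be correct. Then
$A(\phi,\tau)$ is an $(n,(s,r))$-CFF with probability at least $1-2/n^2$.
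\end{lemma}
\begin{proof}
Let $(R,Z)$ be a pattern with $|R|=r$ and $|Z|=s$.

Suppose first that exactly $j\ge1$ guards lie outside $Z$. Then $Z$ contains $u+j\le s$
block variables, so there are at most $n^jn^{u+j}n^r\le n^{2(u+j)}$ such patterns. A draw of
type 0 covers the pattern and is kept with probability at least
$(1-q^j)/U\ge\min(1,pj)/(2U)$. Hence the pattern stays uncovered with probability at most
$$n^{-6\min(u(s+r)/r,\ uj)}\le n^{-3(u+j)}.$$
The sum over all these patterns and all $j\ge1$ is at most $n^{-u}\le n^{-2}$.

Now suppose $Z$ contains all the guards. Then $R$ contains none, and the set $Z'$ of block
variables in $Z$ has size exactly $u$. We claim that a core query covers $(R,Z)$ with
probability at least $\delta_0$. It suffices to find a type for which, with probability at
least $\gamma/(ur^r)$, every variable of $R$ is $1$ or free and every variable of $Z'$ is
$0$ or free.

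If for some $i$ the set $Z'$ misses all the blocks $B_\xi$, $\xi\in\Pi_i$, then type 1 with
this $i$ works. Otherwise, since $|Z'|=u$, we have $Z'=\{x_{\xi,v_\xi}\ |\ \xi\in I\}$ for a
transversal $I$ and some $v\in\F^I$. If $v\ne\alpha[I]$, then type 2 works whenever it
chooses $I$ and its box contains $v$.

It remains to consider $v=\alpha[I]$. In this case $Z'$ consists of one variable from each
of $T_1,\ldots,T_u$. If for every $i\in[r]$ the set $R$ misses some block $B_\xi$ with
$\xi\in\Pi_i$, then type 3 works whenever it chooses these blocks. Otherwise, since $|R|=r$,
we have $R=\{x_{\xi,v'_\xi}\ |\ \xi\in\Pi_i\}$ for some $i\in[r]$. Extend $v'$ to $I_i$ by
$v'_{\xi_j}=P_\alpha(\xi_j)$ for $j>r$. Since $Z'$ meets $T_i$ and is disjoint from $R$, we
have $R\ne T_i$, and so $v'\ne\alpha[I_i]$. With probability at least $\gamma/r$, type 4
chooses $i$ and a box that contains $v'$. Then the variables of $R$ are free, and so are the
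variables of $Z'$ in the blocks $B_{\xi_j}$, $j>r$. In the other blocks every variable is
$0$ or free. This proves the claim.

At most $n^{u+r}$ patterns have all the guards in $Z$. By the claim, each stays uncovered
with probability at most $n^{-(u+r+2)}$.\qed
\end{proof}

We can now give the reduction.

\begin{lemma}\label{Reduction}
Let $1\le r\le u$, $u\ge2$, $k\ge 3$ and $\eta>0$. There is $c=c(r,u,k,\eta)$ such that the
following holds for every fixed $s\ge u$ and $0<\epsilon\le\min(r,u-1)$. If the
$(n,(s,r))$-CFFs of size at most $12(u/r)M+c\ln n$ have a decoder with preprocessing time
$O(n^{u-\epsilon})$ and decoding time $O(n^{r-\epsilon})$, then
$\sigma_k\le1-\epsilon/u+2\eta$.
\end{lemma}
\begin{proof}
We are given a $k$-CNF with at most one satisfying assignment. By adding fewer than $u$
variables, each fixed by a unit clause, we may assume that it has $\nu=u\ell$ variables.
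Apply Lemma~\ref{Sparse} and take $c$ from (\ref{Size}).

For each resulting formula $\phi$ and each string $\tau$, sample $A=A(\phi,\tau)$ and
preprocess it. Then, for each $y\in\F^{u-r}$, run the decoding phase on the following
answers: $1$ for the queries of types 0, 1 and 2, and $h_y(a)$ for the queries $a$ of types
3 and 4. Every run is stopped at its time bound, and the memory changes of a decoding run
are undone before the next one. If an output has the form $f_\alpha$, find $\alpha$ by
interpolation, and accept if $\alpha$ satisfies $\phi$.

An unsatisfiable formula is never accepted. Suppose $\alpha$ is the only satisfying
assignment. It is then the only satisfying assignment of some $\phi$. Consider this $\phi$,
a correct $\tau$ and $y=y^*$. By Lemma~\ref{Answers}, the answers are those of $f_\alpha$.
By Lemma~\ref{IsCFF}, we accept with probability at least $(2/3)(1-2/n^2)>1/2$. Repeating
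the whole procedure twice gives bounded error.

Sampling $A$ takes time $n\cdot poly(\nu)$, and writing one list of answers takes time
$poly(\nu)$. Since $n=\Theta(2^{\nu/u})$, the total time is
$$2^{2\eta\nu}\left(n+n^{u-\epsilon}+n^{u-r}n^{r-\epsilon}\right)poly(\nu)
=2^{(1-\epsilon/u+2\eta)\nu}poly(\nu).$$
This proves the lemma.\qed
\end{proof}

\begin{theorem}\label{Hard}
Assume randomized SETH. Let $1\le r\le u$, $u\ge2$ and $0<\epsilon\le1$. There is
$c=c(r,u,\epsilon)$ such that, for every fixed $s\ge u$, the $(n,(s,r))$-CFFs of size at most
$$12\,\frac ur\,M+c\ln n$$
have no decoder with preprocessing time $O(n^{u-\epsilon})$ and decoding time
$O(n^{r-\epsilon})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{Unique} there is $k\ge3$ with $\sigma_k>1-\epsilon/(2u)$. Apply
Lemma~\ref{Reduction} with this $k$ and $\eta=\epsilon/(4u)$.\qed
\end{proof}

Taking $u=s$ gives the bound stated in the abstract. Taking $u=r\ge2$ and $s\ge\max(r,c)$
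gives hard families of size at most $13M$. The decoding exponent $r$ is optimal
by~\cite{GHTW06}. A table of the answers of all targets can be built in time
$O(n^{rs}\log n)$ and searched in time $O(\log n)$, so for $r=1$ the preprocessing exponent
$s$ is optimal too. For $r\ge2$ we do not know where between $s$ and $rs$ the true
preprocessing exponent lies.

\begin{theorem}\label{HardETH}
Assume randomized ETH. For no function $G$ is there a decoder for all $(n,(s,r))$-CFFs $A$
with total time $G(s,r)\cdot(n|A|)^{o(r)}$. In particular, there is none with total time
$poly(n,|A|)$.
\end{theorem}
\begin{proof}
Take $u=s=r$. For each large fixed $r$, such a decoder handles families of size $O(\log n)$
in time $O(n^{e(r)})$, where $1\le e(r)=o(r)$. Lemma~\ref{Reduction} with $k=3$ and
$\epsilon=r-e(r)$ gives $\sigma_3\le e(r)/r+2\eta$ for every $\eta>0$. Hence $\sigma_3=0$,
which contradicts Lemma~\ref{Unique}.\qed
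\end{proof}

Lemma~\ref{Protocol} is needed only to save a logarithmic factor. Suppose instead that
$\omega$ is a random element of $[D]$, each player reports whether its set contains
$\omega$, and the referee rejects if all of them do. This gives $\gamma=2^{-u}/D$, and the
same proofs apply to families of size $O(\log^2n)$.

\section{The Algorithm for Random Families}
In this section $r$ and $s$ may grow with $n$, and $A$ consists of $m=\lceil2^{15}M\rceil$
independent $p$-random assignments. We have not tried to optimize the constant.

The decoder will fix variables one at a time, each time choosing the variable most
correlated with the answers. A union bound over the functions with $t$ terms costs about
$tr\ln n$ in the exponent, which can be much more than the $(s+r)\ln n$ provided by the
definition of $M$. The next lemma shows that the best correlation is always large enough to
make up the difference.

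\begin{lemma}\label{Signal}
Let $g$ be a non-constant monotone DNF with exactly $t$ terms, each of size at most $w$. For
a $p$-random $x$, put $\mu=\Pr[g(x)=1]$, $\rho=\min(\mu,1-\mu)$ and
$\Delta=\max_i\Cov(g,x_i)$. Then
$$\Phi:=\frac{\Delta^2}{\Delta+p\rho}\ \ge\ \frac{p^wq^t}{256}\,\big(1+\min(w,tp)\big).$$
\end{lemma}
\begin{proof}
There are at most $tw$ relevant variables, so $\Delta\ge pqJ/(tw)$. Since $\Phi$ increases
with $\Delta$, for every $\theta>0$,
\begin{equation}\label{Theta}
\Delta\ge p\rho\theta\quad\mbox{implies}\quad\Phi\ge\frac{p\rho\theta^2}{1+\theta}.
\end{equation}

{\it Case 1: $\mu\ge1/2$.} Setting one variable of each term to $0$ makes $g$ zero, so
$\rho=1-\mu\ge q^t$. Write $q^t=\rho^z$ with $z\ge1$. The third inequality of
Lemma~\ref{Iso} gives $qJ\ge\rho t/z$. So (\ref{Theta}) applies with $\theta=1/(zw)\le1$,
and $\Phi\ge p\rho/(2z^2w^2)$. Since $\rho\le1/2$ and $p\le1/2$,
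$$\rho\ge2^{z-1}q^t\ge\frac{z^2}{3}\,q^t\qquad\mbox{and}\qquad
p\ge2^{w-1}p^w\ge\frac{w^2(1+w)}{10}\,p^w .$$
Therefore $\Phi\ge p^wq^t(1+w)/60$.

{\it Case 2: $\mu<1/2$.} Put $\kappa=tp$, write $\rho=\mu=p^\lambda$, and let
$L=\max(1,\lambda)$. Since $\mu\ge p^w$, we have $L\le w$. The first two inequalities of
Lemma~\ref{Iso} give $pqJ\ge\mu L/2$. So (\ref{Theta}) applies with
$\theta=L/(2\kappa w)\le1/(2\kappa)$, and
\begin{equation}\label{Case2}
\Phi\ge\frac{p\,\mu\,(L/w)^2}{4\kappa(1+\kappa)} .
\end{equation}
We claim that
\begin{equation}\label{Claim}
\mu\,(L/w)^2\ge\frac{p^{w-1}\kappa}{16(1+\kappa)} .
\end{equation}

Suppose $\lambda\ge w-1$. Then $L/w\ge1/2$. Choose $t'=\min(t,\lceil1/p\rceil)$ terms of $g$.
As $g$ is reduced, each of them is the only satisfied one among the $t'$ with probability at
least $p^wq^{t'-1}\ge p^wq^{1/p}\ge p^w/4$. These events are disjoint, so
$\mu\ge t'p^w/4\ge p^{w-1}\min(\kappa,1)/4$. This gives (\ref{Claim}).

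Suppose instead that $z:=w-1-\lambda>0$. Then $\mu\ge2^zp^{w-1}$ and $w/L\le z+2$. Since
$(z+2)^2\le5\cdot2^z$, we get $\mu(L/w)^2\ge p^{w-1}/5$, and (\ref{Claim}) holds again.

By (\ref{Case2}) and (\ref{Claim}), $\Phi\ge p^w/(64(1+\kappa)^2)$. Finally,
$(1+\kappa)^3q^t\le(1+\kappa)^3e^{-\kappa}<4$, and so
$\Phi\ge p^wq^t(1+\kappa)/256$.\qed
\end{proof}

A {\it state} consists of a pattern $(R,Z)$ and a non-constant monotone DNF $g$ on the
variables outside $R\cup Z$, subject to two conditions: each term of $g$ has size at most
$w:=r-|R|$, and the number $t$ of its terms satisfies $|Z|\le s-t$. A value $b\in\{0,1\}$ is
a {\it minority value} if $g(a)=b$ for at most half of the members $a$ of $A_{R,Z}$. The
{\it $b$-score} of a variable $x_i\notin R\cup Z$ is
$$\Big|\sum_{a\in A_{R,Z},\ g(a)=b}(a_i-p)\Big| .$$
The state is {\it good} if, for every minority value $b$, every variable of maximum
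$b$-score is relevant in $g$.

\begin{lemma}\label{Good}
With probability at least $1-1/n$, the family $A$ is an $(n,(s,r))$-CFF and all the states
are good.
\end{lemma}
\begin{proof}
Fix a state and use the notation of Lemma~\ref{Signal}. A $p$-random assignment $a$ covers
$(R,Z)$ with probability $\pi\ge p^{r-w}q^{s-t}$. Put $H=s+r+tw\ge3$. Since $t\le s$ and
$w\le r=p(s+r)$, we have $tw\le(s+r)\min(w,tp)$. So Lemma~\ref{Signal} gives
\begin{equation}\label{Exponent}
m\pi\Phi\ge128(s+r)\big(1+\min(w,tp)\big)\ln n\ge128H\ln n .
\end{equation}

Call $b$ {\it light} if $\Pr[g=b]\le3\rho$. At most one value $b$ is not light, and such a
value has $\Pr[g=b]>3/4$. For this $b$, let $Y$ be $0$ if $a$ does not cover $(R,Z)$, and
otherwise let $Y$ be $1$ or $-1$ according as $g(a)=b$ or not. Then $\E Y>\pi/2$ and
$\E Y^2=\pi$. By (\ref{Bern}), the probability that $b$ is a minority value is at most
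$2e^{-m\pi/12}$. By (\ref{Exponent}) and $\Phi\le1$, this is at most $2n^{-5H}$.

Now let $b$ be light and $x_i\notin R\cup Z$. Let $X=a_i-p$ if $a$ covers $(R,Z)$ and
$g(a)=b$, and let $X=0$ otherwise. Then $|\E X|=\pi\Cov(g,x_i)$. With $\beta=\Pr[g=b]$ we
have $\Pr[g=b,\ x_i=1]\le p\beta+\Delta$, and so
$$\E X^2\le\pi\left(q^2(p\beta+\Delta)+p^2\beta\right)\le\pi(p\beta+\Delta)
\le\pi(3p\rho+\Delta).$$
Apply (\ref{Bern}) with $\delta=\pi\Delta/2$. The $b$-score of $x_i$ differs from
$m\pi\Cov(g,x_i)$ by less than $m\pi\Delta/2$, except with probability
$2e^{-m\pi\Phi/24}\le2n^{-5H}$. If this holds for all $i$, then some variable has $b$-score
greater than $m\pi\Delta/2$. Every irrelevant variable has covariance $0$, and hence
$b$-score less than $m\pi\Delta/2$.

So the state fails to be good with probability at most $(4n+2)n^{-5H}\le n^{4-5H}$. For
given $t$ and $w$ there are at most $(n+1)^{s+r+tw}\le n^{2H}$ states, and there are at most
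$n^2$ pairs $(t,w)$. As $H\ge3$, all the states are good except with probability $n^{-3}$.
The probability that $A$ is not a CFF is at most $n^{s+r}e^{-m/U}\le n^{-3}$.\qed
\end{proof}

The decoder is given in Figure~\ref{Greedy}.

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{tabbing}
xxxx\=xxx\=xxx\=xxx\= \kill
{\bf Decode$(A,(f(a))_{a\in A})$}\\
1)\> ${\cal T}\gets\emptyset$.\\
2)\> While some $a^*\in A$ has $f(a^*)=1$ and satisfies no term in ${\cal T}$:\\
3)\>\> $R\gets\emptyset$. Form $Z$ by taking from each term in ${\cal T}$\\
\>\>\> one variable that is $0$ in $a^*$.\\
4)\>\> While some $a\in A_{R,Z}$ has $f(a)=0$:\\
5)\>\>\> Let $b$ be a least frequent value of $f$ on $A_{R,Z}$.\\
6)\>\>\> Let $x_i\notin R\cup Z$ maximize $|\sum_{a\in A_{R,Z},\,f(a)=b}(a_i-p)|$.\\
7)\>\>\> If some $a\in A_{R,Z}$ has $f(a)=1$ and $a_i=0$,\\
\>\>\>\> then add $x_i$ to $Z$, else add $x_i$ to $R$.\\
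8)\>\> Add the term $R$ to ${\cal T}$.\\
9)\> Output the disjunction of the terms in ${\cal T}$.
\end{tabbing}
\end{minipage}}
\end{center}
\caption{The greedy decoder.}
\label{Greedy}
\end{figure}

\begin{theorem}\label{Easy}
Let $A$ consist of $\lceil2^{15}M\rceil$ independent $p$-random assignments. With
probability at least $1-1/n$, the family $A$ is an $(n,(s,r))$-CFF on which the
deterministic algorithm in Figure~\ref{Greedy} recovers every $s$-term $r$-MDNF in time
$O(s^2Mn)$.
\end{theorem}
\begin{proof}
Assume the conclusion of Lemma~\ref{Good} and let $f$ be any target. We show by induction
that each pass through the outer loop adds a new term of $f$ to ${\cal T}$.

Call a term of $f$ {\it alive} if it is disjoint from $Z$, and let $t$ be the number of
alive terms. The inner loop maintains the following invariant: $t\ge1$, no alive term is in
${\cal T}$, every alive term contains $R$, and $|Z|\le s-t$. It holds after Step 3, because
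$Z$ meets every term in ${\cal T}$, $|Z|\le|{\cal T}|$, and a term satisfied by $a^*$ is
alive.

On $A_{R,Z}$ the target agrees with the disjunction $g$ of the monomials $T\setminus R$ over
the alive terms $T$. This DNF is reduced, since all these terms contain $R$. If $R$ itself is
an alive term, then $g\equiv1$, the inner loop stops, and Step 8 adds a new term of $f$.

Otherwise $(R,Z,g)$ is a state. Enlarging $Z$ by one variable from each term of $g$ gives a
set of at most $s$ variables. So the CFF has a member in $A_{R,Z}$ with answer $0$, and the
inner loop continues. The state is good, so the variable $x_i$ chosen in Step 6 belongs to
an alive term. There are two cases.
\begin{enumerate}
\item Some alive term $T$ does not contain $x_i$. Since $|Z|+1\le s$, a member of $A$ covers
$(T,Z\cup\{x_i\})$, and Step 7 adds $x_i$ to $Z$. The term $T$ stays alive and $t$ decreases
by at least one.
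\item Every alive term contains $x_i$. Then every positive member of $A_{R,Z}$ has $a_i=1$,
and Step 7 adds $x_i$ to $R$.
\end{enumerate}
In both cases the invariant is preserved and $|R|+|Z|$ grows. So the inner loop ends after at
most $s+r$ iterations.

If a term $T$ of $f$ is missing from ${\cal T}$, then the CFF contains an assignment that
satisfies $T$ and no other term of $f$, and the outer loop continues. Therefore the output is
$f$. There are at most $s$ passes, and each step takes $O(mn)$ arithmetic operations. The
total time is $O(s(s+r)mn)=O(s^2Mn)$.\qed
\end{proof}

\end{document}
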